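# A corrected Wilks theorem for the semiparametric additive isotonic regression, with an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Zhao and Li (2012) state that their empirical log-likelihood ratio for the regression parameter of the semiparametric additive isotonic model is asymptotically chi-squared. As printed, this theorem is false. We work under its hypotheses, which include bounded covariates, pairwise independent isotonic covariates and strictly increasing components. We show that the limit is a weighted sum of chi-squared variables and determine when all the weights equal one. We then prove the chi-squared limit for two modified statistics. One is the infeasible statistic analysed in their appendix, with consistently centred components. The other is feasible, has the same estimating equation, and needs no tuning parameter. The proof replaces empirical process theory by second moment calculations and a sign argument, and requires only four moments of the error.

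*AMS subject classifications:* 62G15, 62G08, 62G20

*Keywords:* Additive model; Empirical likelihood; Isotonic regression; Wilks theorem

## 1. Introduction

Suppose that we observe $n$ independent copies of $(Y,X,W)$ satisfying

$$Y=X'\beta_0+\sum_{j=1}^J h_{j0}(W_j)+\epsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, $W=(W_1,\dots,W_J)'$, the unknown functions $h_{j0}$ are increasing, and $\epsilon$ is a centred error independent of $(X,W)$. Least squares estimation in this model requires no smoothing parameter. It was studied by Huang [6] for $J=1$, by Mammen and Yu [8] without the linear term, and by Cheng [3] and Yu [16] in general. Xu [14] treats more general moment conditions with an isotonic plug-in.

Cheng, Zhao and Li [4] applied Owen's empirical likelihood (EL) [10] to (1.1). Their main result, Theorem 3.1, asserts that a log-EL ratio $l_n(\beta_0)$ converges to $\chi^2_p$ when the $W_j$ are pairwise independent and some regularity conditions hold. We know of no other treatment of this statistic. Their argument uses bracketing entropy, maximal inequalities, results from [7], and a nearly cube-root rate of convergence. It also uses a logarithmic bound on the supremum of each fitted component. That bound appears in [8], and Ren [12, Remark 2.4] reports knowing no complete proof of it.

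The assertion cannot be proved as it stands: Section 4 gives an example that satisfies all its hypotheses and has $l_n(\beta_0)\xrightarrow{d}\frac12\chi_1^2$. Under the hypotheses of [4], we find the true limit of $l_n(\beta_0)$ and prove the Wilks theorem for corrected estimating functions.

The proof rests on two observations. First, the difference between an arbitrary monotone vector and a fixed bounded monotone vector lies in an explicit small ellipsoid. Two second moment calculations then control the noise and the interaction between components. Second, the remaining bias term has a known sign, so it can be discarded without being estimated. No entropy bound, maximal inequality or supremum bound for the fit is needed, and no result of [3,4] is used.

Several ingredients are borrowed. The use of orthogonality between the residuals and functions of the fit follows [6]. The dyadic decomposition is that of the Rademacher–Menshov inequality [11]. Approximation by step functions is familiar from isotonic risk bounds [1,2]. One-sided optimality conditions are used to control linear functionals of the Grenander estimator in [13]. The quadratic expansion of the EL ratio is Owen's [10]. Weighted chi-squared limits for plug-in EL, and their removal by recentring, are well known [5,15]; see [9] for such a limit in the monotone index model.

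Section 2 reviews the isotonic fit and the estimating equation. Section 3 states the limit theorems, Section 4 gives the counterexample, and Section 5 concludes. The regularity conditions and the proofs are in the Appendix.

## 2. The isotonic fit and the estimating equation

For fixed $\beta$, let $(\hat h_1,\dots,\hat h_J)$ be any measurable choice of nondecreasing functions minimizing $\sum_i\{Y_i-X_i'\beta-\sum_jh_j(W_{ij})\}^2$. This is the estimate described by the max–min formula [4, (2.3)]. We suppress its dependence on $\beta$ and write

$$r_i=Y_i-X_i'\beta-\sum_{j}\hat h_j(W_{ij}).$$

For each $j$, every nondecreasing function $g$ and every function $\varphi$,

$$\sum_i r_i\,g(W_{ij})\le 0,\qquad \sum_i r_i\,\varphi(\hat h_j(W_{ij}))=0. \tag{2.1}$$

Indeed, on the observed points, $\hat h_j+tg$ is nondecreasing for $t\ge0$, and $\hat h_j+t\varphi(\hat h_j)$ is nondecreasing for small $|t|$. Differentiating the sum of squares at $t=0$ gives (2.1).

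With $v^{\otimes2}=vv'$ and $\sigma^2=E\epsilon^2$, put

$$\zeta_j(w)=E(X\mid W_j=w),\qquad \zeta(W)=\sum_j\zeta_j(W_j),\qquad h_0(W)=\sum_jh_{j0}(W_j),$$

$$U=X-\zeta(W),\qquad \Gamma=\sigma^2EU^{\otimes 2}.$$

We consider estimating functions $Z_i(\beta)=r_i(X_i-a_i)$ with three choices of centring:

$$a_i=\sum_j\hat h_j(W_{ij})\,\mathbf 1_p, \tag{2.2}$$

$$a_i=\sum_j\zeta_j\circ h_{j0}^{-1}(\hat h_j(W_{ij})), \tag{2.3}$$

$$a_i=\sum_j\operatorname{mean}\{X_k:\hat h_j(W_{kj})=\hat h_j(W_{ij})\}. \tag{2.4}$$

Choice (2.2) defines the statistic of [4]. The vector of ones $\mathbf 1_p$ makes explicit the subtraction of a scalar from a vector there.

Choice (2.3) is the auxiliary form [4, (A.4)], with the inverse extended to $\mathbb R$ as in (A.1) below. It involves unknown functions, and it depends on how additive constants are shared among the $\hat h_j$. For this choice only, we share them so that, at $\beta_0$,

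$$n^{-1}\sum_i(\hat h_j-h_{j0})(W_{ij})=o_P(1),\qquad j=1,\dots,J. \tag{2.5}$$

This is always possible, and automatic for $J=1$, because these $J$ averages add up to the mean of the errors.

Choice (2.4) averages $X$ over the blocks on which each fitted component is constant. It can be read off from the isotonic fit.

By (2.1), all three choices give the same estimating equation:

$$\sum_iZ_i(\beta)=\sum_ir_iX_i. \tag{2.6}$$

They need not give the same $\sum_iZ_i(\beta)^{\otimes2}$, and the EL ratio depends on both sums.

## 3. The empirical likelihood confidence region

The log-EL ratio is

$$-2\log\sup\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iZ_i(\beta)=0\Big\},$$

taken to be $+\infty$ if no weights are feasible. Denote it by $l_n(\beta)$, $\tilde l_n(\beta)$ and $\hat l_n(\beta)$ for (2.2), (2.3) and (2.4), respectively. Conditions C1–C4 below are listed in the Appendix and follow from the hypotheses of [4, Theorem 3.1].

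**Theorem 3.1.** *Assume C1–C4, and let $\Delta=\sigma^2E\{\zeta(W)-h_0(W)\mathbf 1_p\}^{\otimes2}$. Then*

$$l_n(\beta_0)\xrightarrow{d}\sum_{k=1}^p\omega_k\chi^2_{1,k},$$

*where the $\chi^2_{1,k}$ are independent $\chi_1^2$ variables and the $\omega_k\in(0,1]$ are the eigenvalues of $(\Gamma+\Delta)^{-1}\Gamma$. The limit is $\chi^2_p$ if and only if $\zeta(W)=h_0(W)\mathbf 1_p$ almost surely.*

The confidence region of [4] is therefore asymptotically conservative. Changing the centring restores the chi-squared limit.

**Theorem 3.2.** *Assume C1–C4. Then $\hat l_n(\beta_0)\xrightarrow{d}\chi^2_p$. With the convention (2.5), also $\tilde l_n(\beta_0)\xrightarrow{d}\chi^2_p$.*

If $\chi^2_p(\alpha)$ is the upper $\alpha$-quantile, the tuning-free region

$$\{\beta:\hat l_n(\beta)\le\chi_p^2(\alpha)\}$$

thus has asymptotic coverage $1-\alpha$ under C1–C4.

## 4. A counterexample

Let $p=J=1$ and $h_{10}(w)=w$, and let $X,W,\epsilon$ be independent and uniform on $[-1,1]$. Every hypothesis of [4, Theorem 3.1] holds: the variables are bounded and centred, $W$ has a constant density, $h_{10}$ has slope one and integral zero, and $\zeta_1=0$. Here $\Gamma=\Delta=1/9$, so Theorem 3.1 gives

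$$l_n(\beta_0)\xrightarrow{d}\tfrac12\chi_1^2 .$$

The nominal 90% region has limiting coverage of about 98%.

The factor $\frac12$ has a direct explanation. By (2.6), $n^{-1/2}\sum_i Z_i=n^{-1/2}\sum_i r_iX_i$, which has limiting variance $\sigma^2EX^2=1/9$. The EL ratio standardizes its square by

$$n^{-1}\sum_i r_i^2\{X_i-\hat h_1(W_i)\}^2\xrightarrow{P}\sigma^2E(X-W)^2=2/9.$$

The faulty step in [4] is its (A.6). The second moment limit is derived there for (2.3) and transferred to (2.2) through [4, (A.11)]. That relation compares the sums of the two estimating functions, but says nothing about their sums of squares.

The simulation section of [4] mentions a spline estimate of $E(X\mid W_j)$ in the EL computation. No such estimate occurs in the definition of $l_n$, so the tables there may concern a different statistic.

## 5. Conclusion

Under C1–C4, the statistic of [4] has a weighted chi-squared limit, and centring $X$ by its block averages gives a Wilks theorem without tuning. The proof covers every exponent $\gamma$ in C3, including functions such as $h_{j0}(w)=w^3$. By contrast, the bound [4, (A.7)] treats $h_{j0}^{-1}$ as Lipschitz. We retain the pairwise independence assumption of [4]. We have not studied the profile statistic of [4, Theorem 3.2] or the finite sample behaviour of $\hat l_n$.

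## Appendix

### Regularity conditions C1–C4

**C1.** $X\in[-1,1]^p$, $EX=0$, and $EU^{\otimes2}$ is positive definite. The error is independent of $(X,W)$, with $E\epsilon=0$, $\sigma^2>0$ and $E\epsilon^4<\infty$.

**C2.** The $W_j$ are pairwise independent. Each has a continuous distribution function and takes values in a bounded set $\mathcal W_j$.

**C3.** Each $h_{j0}$ is bounded on $\mathcal W_j$. For some $c,\gamma>0$, we have $h_{j0}(w')-h_{j0}(w)\ge c(w'-w)^\gamma$ for all $w<w'$ in $\mathcal W_j$.

**C4.** Each $\zeta_j$ is Lipschitz on $\mathcal W_j$.

These are the assumptions of [4] with two relaxations. Sub-exponential tails are replaced by a fourth moment, and the density condition S2 by continuity of the distribution. Boundedness of $\mathcal W_j$ already follows from C3, and $\sigma^2>0$ is implicit in [4].

By pairwise independence and $EX=0$, we have $E(U\mid W_j)=0$ for each $j$. Extend $\zeta_j$ to a bounded Lipschitz function on $\mathbb R$. Since $\mathcal W_j$ is bounded, we may assume $\gamma\ge1$. Extend $h_{j0}^{-1}$ to $\mathbb R$ by

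$$q_j(t)=\sup_{w\in\mathcal W_j}\Big[w-\{(h_{j0}(w)-t)_+/c\}^{1/\gamma}\Big]. \tag{A.1}$$

Like each function under the supremum, $q_j$ is nondecreasing and satisfies $|q_j(s)-q_j(t)|\le(|s-t|/c)^{1/\gamma}$. By C3, $q_j(h_{j0}(w))=w$ on $\mathcal W_j$.

### Notation and lemmas

Write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\lesssim$ for inequality up to a constant independent of $n$. For $u,v\in\mathbb R^n$, put $\langle u,v\rangle=u'v/n$ and $\|v\|=|v|/\sqrt n$. Let $\bar v$ be the mean of the entries of $v$, and let $H=I-\mathbf 1_n\mathbf 1_n'/n$.

A function of $W_j$ is identified with its vector of values at $W_{1j},\dots,W_{nj}$, which are almost surely distinct. Let $\mathcal M_j$ be the set of vectors obtained in this way from nondecreasing functions. Finally, put

$$L=1+\lfloor\log_2n\rfloor,\qquad \rho(v)=L^5\|v\|+L^{-1}.$$

Note that $\sum_{k\le n}1/k\le L$. The first lemma is deterministic.

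**Lemma A.1.** *For each nondecreasing $g\in[0,1)^n$ there is a matrix $A$ with $|A|_F^2\le3$ such that, for every nondecreasing $f\in\mathbb R^n$,*

$$f-g=Au\quad\text{for some } u \text{ with }|u|\le2\sqrt n\,\rho(f-g).$$

**Proof.** Fix $N\le n$. Let $B$ have one column $\mathbf 1_I/\sqrt{\max I}$ for each dyadic interval $I=\{(t-1)2^s+1,\dots,t2^s\}$ contained in $\{1,\dots,N\}$. This column has squared length $1/t$, so $|B|_F^2\le L^2$.

The set $\{1,\dots,k\}$ is a disjoint union of at most $L$ dyadic intervals. Its indicator is therefore $Bu_k$ with $|u_k|^2\le Lk$. If $f_1\ge\dots\ge f_N\ge f_{N+1}=0$, then $(f_1,\dots,f_N)'=Bu$ with $u=\sum_k(f_k-f_{k+1})u_k$, and

$$|u|\le\sqrt L\sum_k(f_k-f_{k+1})\sqrt k=\sqrt L\sum_kf_k(\sqrt k-\sqrt{k-1})\le\sqrt L\sum_k\frac{f_k}{\sqrt k}\le L|f|.$$

The negative part of a nondecreasing vector has this form, and so does its positive part read backwards. Let $B_N$ consist of $B$ placed beside its row reversal. Then $|B_N|_F^2\le2L^2$, and every nondecreasing $f\in\mathbb R^N$ equals $B_Nu$ with $|u|\le L|f|$.

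Now let $m=L^6$ and $g^\circ=\lfloor mg\rfloor/m$. Then $|g-g^\circ|\le\sqrt n/m$, and the indices split into at most $m$ runs on which $g^\circ$ is constant. On each run, $f-g^\circ$ is nondecreasing. Let $M$ be block diagonal, with one block $B_N$ for each run. Then $|M|_F^2\le2L^8$ and

$$f-g^\circ=Mu^\circ,\qquad |u^\circ|\le L\big(|f-g|+\sqrt n/m\big).$$

Take

$$A=\big[\,L^{-4}M,\ \ m(g^\circ-g)/\sqrt n\,\big],\qquad u=\begin{pmatrix}L^4u^\circ\\ \sqrt n/m\end{pmatrix}.$$

Then $|A|_F^2\le3$, $Au=f-g$ and $|u|\le L^5|f-g|+2\sqrt n/L$. □

**Lemma A.2.** *Assume C1 and C2. For each $j$, fix a nondecreasing function $g_j$ that is bounded on $\mathcal W_j$. Let $\xi\in\mathbb R^n$ be the sample vector of $\epsilon$ or of a coordinate of $U$. Then, uniformly over $v_j\in\mathcal M_j-g_j$ and $v_k\in\mathcal M_k-g_k$,*

$$\sqrt n\,|\langle\xi,v_j\rangle|\le O_P(1)\,\rho(v_j), \tag{A.2}$$

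$$\sqrt n\,|\langle v_j,Hv_k\rangle|\le O_P(1)\,\rho(v_j)\rho(v_k)\qquad(j\ne k). \tag{A.3}$$

**Proof.** Rescale $g_j$ into $[0,1)$ by a fixed increasing affine map. Apply Lemma A.1 to its sorted values and return the rows to sample order. This gives a matrix $A_j$, depending only on $(W_{ij})_{i\le n}$, such that $|A_j|_F^2\le3$ and $v_j=A_ju_j$ with $|u_j|\lesssim\sqrt n\rho(v_j)$. By the Cauchy–Schwarz inequality, it suffices to show that

$$|A_j'\xi|=O_P(1),\qquad |A_j'HA_k|_F=O_P(n^{-1/2}).$$

Given $(W_{ij})_{i\le n}$, the $\xi_i$ are independent and centred, with bounded variances. Hence $E|A_j'\xi|^2\lesssim1$.

Permuting the observations permutes the rows of $A_k$. The matrix $E(HA_kA_k'H)$ is therefore invariant under simultaneous permutations of its rows and columns. It annihilates $\mathbf 1_n$ and has trace at most 3, so it equals $\kappa H$ with $0\le\kappa\le3/(n-1)$. Since $A_j$ and $A_k$ are independent,

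$$E|A_j'HA_k|_F^2=\kappa\,E\operatorname{tr}(A_j'HA_j)\le9/(n-1).\qquad\square$$

From now on $\beta=\beta_0$. Define

$$d_j=H(\hat h_j-h_{j0})\in\mathcal M_j-h_{j0},\qquad \delta=\sum_j(\hat h_j-h_{j0})=\epsilon-r.$$

By (2.1) the residuals sum to zero, so

$$r=H\epsilon-\sum_jd_j. \tag{A.4}$$

**Lemma A.3.** *Under C1–C4, $\|d_j\|$ and $\|\delta\|$ are $o_P(n^{-1/4})$, and*

$$n^{-1/2}\sum_ir_iX_i=n^{-1/2}\sum_i\epsilon_iU_i+o_P(1)\xrightarrow{d}N(0,\Gamma).$$

**Proof.** By (2.1), $\langle r,d_j\rangle=-\langle r,h_{j0}\rangle\ge0$. With (A.4), this reads

$$\|d_j\|^2\le\langle\epsilon,d_j\rangle-\sum_{k\ne j}\langle d_j,d_k\rangle.$$

Put $x=n^{1/4}\max_j\|d_j\|$, so that $\rho(d_j)\le o(1)(1+x)$. Lemma A.2 gives $x^2\le o_P(1)(1+x)^2$. Hence $x=o_P(1)$ and $\rho(d_j)=o_P(1)$. Also $\|\delta\|\le|\bar\epsilon|+\sum_j\|d_j\|=o_P(n^{-1/4})$.

Next fix $j$ and a nondecreasing Lipschitz function $g$ on $\mathbb R$. Define

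$$T_{ij}=q_j\big(h_{j0}(W_{ij})+d_{ij}\big),\qquad v_i=g(T_{ij})-g(W_{ij}),$$

where $d_{ij}$ is the $i$th entry of $d_j$. The properties of $q_j$ give three facts.

1. The argument of $q_j$ differs from $\hat h_j(W_{ij})$ by a constant independent of $i$. So $T_{ij}$ is a nondecreasing function of $\hat h_j(W_{ij})$. Hence $v\in\mathcal M_j-g$ and, by (2.1), $\langle r,v\rangle=-\langle r,g\rangle\ge0$.
2. If $d_{ij}\ge0$ then $T_{ij}\ge W_{ij}$, and if $d_{ij}\le0$ then $T_{ij}\le W_{ij}$. Hence $\langle d_j,v\rangle\ge0$.
3. We have $|T_{ij}-W_{ij}|\lesssim|d_{ij}|^{1/\gamma}$. Jensen's inequality gives $\|v\|\lesssim\|d_j\|^{1/\gamma}=o_P(n^{-1/(4\gamma)})$, so $\rho(v)=o_P(1)$.

Expand $\langle r,v\rangle$ by (A.4) and discard the nonpositive term $-\langle d_j,v\rangle$. Lemma A.2 then yields

$$0\le-\langle r,g\rangle\le\langle\epsilon,v\rangle-\bar\epsilon\,\bar v-\sum_{k\ne j}\langle v,d_k\rangle=o_P(n^{-1/2}).$$

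Every Lipschitz function is a difference of two nondecreasing Lipschitz functions. Applying the last display to each coordinate of each $\zeta_j$ gives $\sum_ir_i\zeta(W_i)=o_P(\sqrt n)$.

Finally, let $\xi$ be the sample vector of a coordinate of $U$. By (A.4) and (A.2),

$$\langle r,\xi\rangle=\langle\epsilon,\xi\rangle-\bar\epsilon\,\bar\xi-\sum_j\langle d_j,\xi\rangle=\langle\epsilon,\xi\rangle+o_P(n^{-1/2}).$$

Since $X=U+\zeta(W)$, the expansion follows. The central limit theorem gives the limit. □

The last lemma is Owen's expansion, which we include for completeness.

**Lemma A.4.** *Assume C1–C4, and let $a_i$ be one of (2.2)–(2.4). Suppose that*

$$n^{-1}\sum_i|a_i-a(W_i)|^4=o_P(1), \tag{A.5}$$

*where $a(W)$ is a fixed sum of bounded $\mathbb R^p$-valued functions of the single covariates $W_j$. Then the log-EL ratio at $\beta_0$ converges in distribution to $S'V^{-1}S$, where*

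$$S\sim N(0,\Gamma),\qquad V=\Gamma+\sigma^2E\{\zeta(W)-a(W)\}^{\otimes2}.$$

**Proof.** By (2.6) and Lemma A.3, $S_n=n^{-1/2}\sum_iZ_i\xrightarrow{d}S$. The vectors $Z_i^0=\epsilon_i\{X_i-a(W_i)\}$ are i.i.d. Their second moment matrix is $V$, because $E(U\mid W_j)=0$ for each $j$. Moreover,

$$Z_i-Z_i^0=-\delta_i\{X_i-a(W_i)\}-r_i\{a_i-a(W_i)\}.$$

By Lemma A.3,

$$n^{-1}\sum_i\delta_i^4\le n\|\delta\|^4=o_P(1), \tag{A.6}$$

so $n^{-1}\sum_i r_i^4=O_P(1)$. With (A.5) and the Cauchy–Schwarz inequality, this gives $n^{-1}\sum_i|Z_i-Z_i^0|^2=o_P(1)$. The $Z_i$ therefore inherit from the square integrable i.i.d. vectors $Z_i^0$ the properties

$$n^{-1}\sum_iZ_i^{\otimes2}\xrightarrow{P}V,\qquad\max_i|Z_i|=o_P(\sqrt n).$$

Let $t_n=V^{-1}S_n=O_P(1)$. Taylor's formula gives, uniformly on the ball $|t-t_n|\le1$,

$$G(t):=2\sum_i\log(1+t'Z_i/\sqrt n)=S_n'V^{-1}S_n-(t-t_n)'V(t-t_n)+o_P(1).$$

With probability tending to one, $G$ thus attains its maximum over this ball at an interior point $\hat t$, and $G(\hat t)=S_n'V^{-1}S_n+o_P(1)$.

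Put $\hat p_i=\{n(1+\hat t'Z_i/\sqrt n)\}^{-1}>0$. Stationarity gives $\sum_i\hat p_iZ_i=0$, and hence $\sum_i\hat p_i=\sum_i\hat p_i(1+\hat t'Z_i/\sqrt n)=1$. Any feasible weights satisfy $n^{-1}\sum_ip_i/\hat p_i=1$, so $\prod_i p_i\le\prod_i\hat p_i$ by the arithmetic–geometric mean inequality. The log-EL ratio therefore equals $G(\hat t)$. □

### Proof of Theorem 3.1

For (2.2), $a_i-h_0(W_i)\mathbf 1_p=\delta_i\mathbf 1_p$. By (A.6), Lemma A.4 applies with $a=h_0\mathbf 1_p$ and $V=\Gamma+\Delta$. Diagonalizing $\Gamma^{1/2}V^{-1}\Gamma^{1/2}$ gives the stated limit. The weights lie in $(0,1]$ because $V\ge\Gamma>0$.

If $\Delta=0$, all the weights equal one. Otherwise the limit has mean $\sum_k\omega_k<p$, so it is not $\chi^2_p$. □

### Proof of Theorem 3.2

We apply Lemma A.4 with $a=\zeta$, for which $V=\Gamma$. The centrings (2.3) and (2.4) are bounded, so it suffices to prove (A.5) with squares in place of fourth powers. We may treat one $j$ and one coordinate of $X$ at a time.

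For (2.3), Lemma A.3 and (2.5) give

$$\|\zeta_j\circ q_j(\hat h_j)-\zeta_j\|\lesssim\|\hat h_j-h_{j0}\|^{1/\gamma}=o_P(1).$$

This proves the claim for $\tilde l_n$.

For (2.4), sort the observations by $W_j$. The errors remain i.i.d. The variables $\xi_i=X_i-\zeta_j(W_{ij})$ are bounded by 2 and, given $(W_{ij})_{i\le n}$, are independent and centred. Let $\Pi$ be the orthogonal projection that averages over the blocks on which $\hat h_j$ is constant, and let $K$ be the number of blocks. The vector $\zeta_j(T_j)=(\zeta_j(T_{ij}))_{i\le n}$ is constant on blocks, so

$$\|\Pi X-\zeta_j\|\le\|\Pi\xi\|+\|\zeta_j(T_j)-\zeta_j\|=\|\Pi\xi\|+o_P(1).$$

It remains to prove $\|\Pi\xi\|=o_P(1)$.

We first show that $K=o_P(n)$. If a block ends at $s$, then (2.1) gives $\sum_{i>s}r_i=0$ and $\sum_{i>t}r_i\le0$. Hence $\sum_{s<i\le t}r_i\ge0$ for all $t>s$. Fix an integer $b\ge1$. Since $\epsilon=r+\delta$, every block end $s\le n-b$ satisfies

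$$\sum_{s<i\le s+b}|\delta_i|\ge1\qquad\text{or}\qquad\min_{1\le k\le b}(\epsilon_{s+1}+\dots+\epsilon_{s+k})>-1.$$

The first alternative holds for at most $bn\|\delta\|=o_P(n)$ indices $s$. For each fixed $s$, the second has a probability $\pi_b$ depending only on $b$. A centred random walk with positive finite variance is almost surely unbounded below, so $\pi_b\to0$ as $b\to\infty$. Thus $K/n$ is at most $o_P(1)$ plus a nonnegative variable with mean at most $\pi_b$. Since $b$ is arbitrary, $K=o_P(n)$.

Now cut the indices into consecutive cells of length $b$, the last possibly incomplete. At most $K$ cells are incomplete or meet more than one block. On every other cell $\Pi\xi$ is constant, and all its entries are bounded by 2. Therefore

$$\|\Pi\xi\|^2=\langle\Pi\xi,\xi\rangle\le\frac2n\sum_{C}\Big|\sum_{i\in C}\xi_i\Big|+\frac{4bK}n,$$

where $C$ runs over all complete cells. The first term has mean at most $4/\sqrt b$, and the second is $o_P(1)$. Since $b$ is arbitrary, $\|\Pi\xi\|=o_P(1)$. □

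## References

[1] P.C. Bellec, Sharp oracle inequalities for least squares estimators in shape restricted regression, Annals of Statistics 46 (2018) 745–780.

[2] S. Chatterjee, A. Guntuboyina, B. Sen, On risk bounds in isotonic and other shape restricted regression problems, Annals of Statistics 43 (2015) 1774–1800.

[3] G. Cheng, Semiparametric additive isotonic regression, Journal of Statistical Planning and Inference 139 (2009) 1980–1991.

[4] G. Cheng, Y. Zhao, B. Li, Empirical likelihood inferences for the semiparametric additive isotonic regression, Journal of Multivariate Analysis 112 (2012) 172–182.

[5] N.L. Hjort, I.W. McKeague, I. Van Keilegom, Extending the scope of empirical likelihood, Annals of Statistics 37 (2009) 1079–1111.

[6] J. Huang, A note on estimating a partly linear model under monotonicity constraints, Journal of Statistical Planning and Inference 107 (2002) 343–351.

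[7] E. Mammen, S. van de Geer, Penalized quasi-likelihood estimation in partial linear models, Annals of Statistics 25 (1997) 1014–1035.

[8] E. Mammen, K. Yu, Additive isotone regression, in: IMS Lecture Notes–Monograph Series 55, 2007, pp. 179–195.

[9] T. Otsu, K. Takahata, M. Xu, Empirical likelihood inference for monotone index model, Japanese Journal of Statistics and Data Science 6 (2023) 103–114.

[10] A.B. Owen, Empirical likelihood ratio confidence regions, Annals of Statistics 18 (1990) 90–120.

[11] H. Rademacher, Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen, Mathematische Annalen 87 (1922) 112–138.

[12] H. Ren, Statistical inference for additive monotone models under the fixed lattice design, arXiv:2609.08448, 2026.

[13] J. Söhl, Uniform central limit theorems for the Grenander estimator, Electronic Journal of Statistics 9 (2015) 1404–1423.

[14] M. Xu, Learning on semiparametric models with monotone functions, working paper, London School of Economics, 2020.

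[15] L. Xue, L. Zhu, Empirical likelihood in some nonparametric and semiparametric models, Statistics and Its Interface 5 (2012) 367–378.

[16] K. Yu, On partial linear additive isotonic regression, Journal of the Korean Statistical Society 43 (2014) 11–17.
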